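# A Short Proof of the Agnostic Estimation Rate for Misspecified Phase Retrieval Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In misspecified phase retrieval (MPR) one observes $Y=f(X^\top\beta^*,\varepsilon)$, where $X\in\mathbb R^d$ is standard Gaussian, $f$ is unknown, $\beta^*$ is an $s$-sparse unit vector and $\mathrm{Cov}(Y,(X^\top\beta^*)^2)>0$. Neykov, Wang and Liu showed that a semidefinite program followed by a Lasso estimates $\pm\beta^*$ at the rate $\sqrt{s\log d/n}$. We give a short proof of their theorem for the same estimator, under the same assumptions, and with the same order of failure probability. The proof rests on one concentration lemma, which follows from a pointwise inequality for the exponential function and allows arbitrary dependence between response and design. The only tail inequalities we quote are those of Markov and Chebyshev.

## 1 Introduction

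Sparse phase retrieval asks for an $s$-sparse vector $\beta^*\in\mathbb R^d$, given independent samples from
$$Y=(X^\top\beta^*)^2+\varepsilon,\qquad X\sim\mathcal N(0,I_d).\tag{1.1}$$
To allow for an incorrectly specified link, Neykov, Wang and Liu [8] replaced (1.1) by a single index model with a moment constraint:
$$Y=f(X^\top\beta^*,\varepsilon),\qquad \mathrm{Cov}\big(Y,(X^\top\beta^*)^2\big)>0.\tag{1.2}$$
Their main result [8, Theorem 3.3] concerns sub-exponential $Y$. It states that a two-step convex procedure has error $O(\sqrt{s\log d/n})$ with probability $1-O(d^{-1}\vee n^{-1})$, provided that $s\sqrt{\log d/n}$ is small and
$$\log(d)\log^2(n)/n=o(1).\tag{1.3}$$

The difficulty lies in averaging products $Y(u^\top X)(w^\top X)$, whose tails may be as heavy as $e^{-\sqrt t}$. A concentration bound that uses only this tail behavior requires $\log^3 d\lesssim n$, which is more restrictive than (1.3). Earlier analyses therefore separate the components of $X$ that are independent of $Y$ from the remaining ones, and bound each resulting term by its own argument. We show that this decomposition is unnecessary.

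**Contributions.** We prove [8, Theorem 3.3] in full, with explicit constants. The main simplification comes from the inequality
$$\mathbb 1\{|a|\le1\}\,e^{aq}\le 1+aq+a^2e^{|q|},\qquad a,q\in\mathbb R.\tag{1.4}$$
We apply it with $a$ a small multiple of $Y$ and $q$ a quadratic function of $X$. The truncation appears only on the left, so there is no truncation bias to estimate. On the right, Cauchy–Schwarz separates $Y$ from $X$, so their dependence plays no role. The resulting lemma controls the input to the semidefinite program, the noise in the Lasso and the Gram matrix.

We also shorten the first step. One comparison of objective values suffices, because a positive semidefinite matrix of trace one has at most one eigenvalue above $1/2$. No dual certificate, curvature lemma or eigenvector perturbation theorem is needed.

**Related Work.** The proof in [8, Appendices D and E] runs through fourteen lemmas. It also imports an optimality certificate for the semidefinite program [2], concentration for polynomials of sub-Gaussian variables [1], a restricted eigenvalue theorem [10], and Bernstein and $\chi^2$ tail bounds. We use none of these results. The journal version [9] adds minimax lower bounds. Our numbering and comparisons refer to the conference version only.

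The closest simplification is due to Tan [11], who studies a variant of the first step constrained by the known sparsity. That argument uses a curvature lemma and the Davis–Kahan theorem, and treats three blocks of the sample matrix by three different tail inequalities. It does not cover the second step or give the rate $\sqrt{s\log d/n}$. Yang, Balasubramanian and Liu [14] obtain concentration in index models by truncating the data, which changes the estimator.

Several of our ingredients are established ideas. Applying Chernoff's method on the event that no observation is large goes back at least to Fuk and Nagaev [6], and a bound on $\max_i|Y_i|$ is used for some of the terms in [8, 11]. Inequality (1.4) is in the spirit of Catoni's exponential bounds [4]. The semidefinite relaxation is from [5], and its analysis through objective values and an entrywise error bound follows [13, 11]. Our Lasso calculation is the standard one [3], with the Gram matrix controlled entrywise as in [12, §10.1].

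**Notation.** For a matrix $A$, let $\|A\|_1=\sum_{j,k}|A_{jk}|$ and $\|A\|_{\max}=\max_{j,k}|A_{jk}|$. We write $e_1,\dots,e_d$ for the coordinate vectors, $h_T$ for the restriction of a vector $h$ to an index set $T$, and $\|W\|_{\psi_1}=\sup_{p\ge1}p^{-1}(\mathbb E|W|^p)^{1/p}$. Throughout, $n,d\ge2$ and
$$\delta=\sqrt{\log d/n},\qquad H=XX^\top-I_d,\qquad H_i=X_iX_i^\top-I_d.$$

**Organization.** The model is defined in §2. The estimator and its guarantees are stated in §3, and §4 comments on the assumptions. Appendices A–D contain the complete proof.

## 2 MPR Models

We work with the model class of [8].

**Definition 2.1** (MPR Models). Let $Y=f(Z,\varepsilon)$ with $Z=X^\top\beta^*$, where $X\sim\mathcal N(0,I_d)$ is independent of $\varepsilon$, $\|\beta^*\|_2=1$ and $\|\beta^*\|_0\le s$. This is an *MPR model* if, for some $K>0$,
$$c_0:=\mathrm{Cov}(Y,Z^2)>0,\qquad \|Y\|_{\psi_1}\le K.\tag{2.1}$$

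Since $Z$ is standard normal, $c_0$ and $K$ depend only on $f$ and the law of $\varepsilon$. Examples from [8] are $Z^2+\varepsilon$, $|Z|+\varepsilon$ and $|Z+\varepsilon|$ with sub-exponential $\varepsilon$.

## 3 Agnostic Estimation for MPR

Both steps of the procedure rely on the identity behind principal Hessian directions [7].

**Lemma 3.1.** In an MPR model, $\mathbb E[YH]=c_0\beta^*\beta^{*\top}$.

The first step estimates the leading eigenvector of this matrix by a vector $\hat v$. The second step estimates the product of the matrix with $\hat v$, which is a multiple of $\beta^*$. As in [8, §3.1], we take $2n$ independent observations, split into $S_1=\{1,\dots,n\}$ and $S_2=\{n+1,\dots,2n\}$.

**Algorithm 1** ([8]). The input is the data and tuning parameters $\lambda_n,\nu_n>0$.

1. With $\hat\Sigma=n^{-1}\sum_{i\in S_1}Y_iH_i$, compute
$$\hat A\in\operatorname*{argmax}_{A\succeq0,\ \operatorname{tr}A=1}\ \operatorname{tr}(\hat\Sigma A)-\lambda_n\|A\|_1,\tag{3.1}$$
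and let $\hat v$ be a unit leading eigenvector of $\hat A$.
2. With $\bar Y=n^{-1}\sum_{i\in S_2}Y_i$, compute
$$\hat b\in\operatorname*{argmin}_b\ \frac1{2n}\sum_{i\in S_2}\big((Y_i-\bar Y)X_i^\top\hat v-X_i^\top b\big)^2+\nu_n\|b\|_1.\tag{3.2}$$
3. Output $\hat\beta=\hat b/\|\hat b\|_2$.

Ties may be broken by any measurable rule under which $\hat v$ depends only on the first half of the sample.

### 3.1 Theoretical Guarantees

We use the following constants, which are not optimized:
$$\lambda_n=200K\delta,\qquad \nu_n=12\lambda_n,\qquad R=\frac{c_0}{40000K},\qquad L=\frac2R.$$
The first result shows that $\hat v$ is correlated with $\beta^*$.

**Proposition 3.2.** Suppose that $\log(d)\log^2(n)/n\le1/36$. In an MPR model, with probability at least $1-2/d-1/n$,
$$(\hat v^\top\beta^*)^2\ge1-4s\lambda_n/c_0.$$

The second step turns this correlation into the desired rate.

**Theorem 3.3.** Suppose that $s\sqrt{\log d/n}<R$ and $\log(d)\log^2(n)/n\le1/36$. In an MPR model, for every $s$-sparse unit vector $\beta^*$, with probability at least $1-7/d-7/n$ we have $\hat b\ne0$ and
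$$\min_{\eta\in\{-1,1\}}\|\hat\beta-\eta\beta^*\|_2\le L\sqrt{\frac{s\log d}{n}}.\tag{3.3}$$

This contains [8, Theorem 3.3]. Indeed, $\lambda_n,\nu_n\asymp\sqrt{\log d/n}$, the constants $R$ and $L$ depend only on $f$ and $\varepsilon$, and the probability bound is uniform in $\beta^*$. Condition (1.3) implies our second hypothesis for all large $n$.

## 4 Discussion

Condition (1.3) has a single role in the proof: it makes $\max_i|Y_i|\le K/\delta$ likely. Apart from this, only the first four moments of $Y$ are used. Thus, if we assume only $\mathbb EY^4\le K^4$ in place of $\|Y\|_{\psi_1}\le K$, the same proof gives (3.3) whenever $s\delta<R$, with $2n\,\mathbb P(|Y|>K/\delta)$ added to the failure probability.

The argument of [8] goes through the rank and support of $\hat A$. These are not part of the theorem, and we neither use nor claim anything about them. Our bounds hold for any solution of (3.1).

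## References

[1] R. Adamczak and P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Related Fields*, 2015.

[2] A. Amini and M. Wainwright. High-dimensional analysis of semidefinite relaxations for sparse principal components. *Ann. Statist.*, 2009.

[3] P. Bickel, Y. Ritov and A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.*, 2009.

[4] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. Henri Poincaré Probab. Stat.*, 2012.

[5] A. d'Aspremont, L. El Ghaoui, M. Jordan and G. Lanckriet. A direct formulation for sparse PCA using semidefinite programming. *SIAM Review*, 2007.

[6] D. Fuk and S. Nagaev. Probability inequalities for sums of independent random variables. *Theory Probab. Appl.*, 1971.

[7] K.-C. Li. On principal Hessian directions for data visualization and dimension reduction: another application of Stein's lemma. *J. Amer. Statist. Assoc.*, 1992.

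[8] M. Neykov, Z. Wang and H. Liu. Agnostic estimation for misspecified phase retrieval models. *NIPS*, 2016.

[9] M. Neykov, Z. Wang and H. Liu. Journal version of [8]. *J. Mach. Learn. Res.*, 21(121):1–39, 2020.

[10] G. Raskutti, M. Wainwright and B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. *J. Mach. Learn. Res.*, 2010.

[11] Y. S. Tan. Sparse phase retrieval via sparse PCA despite model misspecification: a simplified and extended analysis. arXiv:1712.04106, 2017.

[12] S. van de Geer and P. Bühlmann. On the conditions used to prove oracle results for the Lasso. *Electron. J. Stat.*, 2009.

[13] V. Vu, J. Cho, J. Lei and K. Rohe. Fantope projection and selection: a near-optimal convex relaxation of sparse PCA. *NIPS*, 2013.

[14] Z. Yang, K. Balasubramanian and H. Liu. On Stein's identity and near-optimal estimation in high-dimensional index models. arXiv:1709.08795, 2017.

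## A Auxiliary Results

In the following lemma, $W$ may depend on $X$ in any way.

**Lemma A.1.** Let $(W_i,X_i)_{i\le n}$ be independent copies of $(W,X)$, where $X\sim\mathcal N(0,I_d)$ and $\|W\|_{\psi_1}\le1$. Suppose that $\delta\log n\le1/6$, and fix $k$ pairs $(u,w)$ of unit vectors. With probability at least $1-2k/d^3-1/n$, all of these pairs satisfy
$$\Big|u^\top\Big(\frac1n\sum_{i=1}^nW_iH_i-\mathbb E[WH]\Big)w\Big|\le200\,\delta.$$

*Proof of Lemma A.1.* We first check (1.4). For $|a|\le1$ it follows from the power series of $e^{aq}$, since $|a|^j\le a^2$ for $j\ge2$. For $|a|>1$ the left side is zero, and the right side is positive because $a^2e^{|q|}\ge|aq|$.

Let $\mathcal E=\{\max_i|\delta W_i|\le1\}$. Markov's inequality with exponent $p=2\log n\ge1$ gives
$$\mathbb P(\mathcal E^c)\le n(p\delta)^p\le n3^{-p}\le1/n.\tag{A.1}$$

Fix a pair $(u,w)$, and put $Q=u^\top Hw/8$, $Q_i=u^\top H_iw/8$ and $m=\mathbb E[WQ]$. Then
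$$2|Q|\le\tfrac14+\tfrac18(u^\top X)^2+\tfrac18(w^\top X)^2.$$
A standard normal $Z$ has $\mathbb Ee^{Z^2/4}=\sqrt2$, and $\mathbb EW^4\le4^4$. Two applications of Cauchy–Schwarz therefore give
$$\mathbb Ee^{2|Q|}\le e^{1/4}\sqrt2,\qquad \mathbb E[W^2e^{|Q|}]\le16\,(e^{1/4}\sqrt2)^{1/2}<22.$$
Taking expectations in (1.4) with $a=\delta W$ and $q=Q$, we get
$$\mathbb E\big[\mathbb 1\{|\delta W|\le1\}e^{\delta WQ}\big]\le1+\delta m+22\delta^2\le e^{\delta m+22\delta^2}.$$
Now apply Markov's inequality to the product of the $n$ independent variables $\mathbb 1\{|\delta W_i|\le1\}e^{\delta W_iQ_i}$:
$$\mathbb P\Big(\mathcal E\cap\Big\{\frac1n\sum_iW_iQ_i>m+25\delta\Big\}\Big)\le\frac{e^{n(\delta m+22\delta^2)}}{e^{n(\delta m+25\delta^2)}}=d^{-3}.\tag{A.2}$$
Replacing $u$ by $-u$ gives the other tail. The event $\mathcal E$ is the same for all pairs, so we sum (A.2) over the $2k$ tails and add (A.1) once. Multiplying the deviation $25\delta$ by $8$ gives the claim. $\square$

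**Remark A.2.** With $n+1$ summands and the same $\delta$, the bound (A.2) only improves and the bound (A.1) is at most $2/n$. An odd total sample size therefore changes only the constant in front of $1/n$ in Theorem 3.3.

## B Preliminary Proofs

*Proof of Lemma 3.1.* The vector $X-Z\beta^*$ is centered, has covariance $I_d-\beta^*\beta^{*\top}$, and is independent of $(Z,\varepsilon)$. Hence $\mathbb E[H\mid Z,\varepsilon]=(Z^2-1)\beta^*\beta^{*\top}$. Multiply by $Y$ and use $\mathbb E[Y(Z^2-1)]=c_0$. $\square$

**Normalization.** Replacing $Y$ by $Y/K$ divides $c_0,\lambda_n,\nu_n,\hat b$ by $K$ and leaves $\hat v,\hat\beta,R,L$ unchanged. From now on we assume $K=1$, and write $\lambda=200\delta$ and $\nu=12\lambda$. Then
$$|\mathbb EY|\le1,\qquad \mathbb EY^2\le4,\qquad c_0\le\big(\mathbb EY^2\cdot\mathbb E(Z^2-1)^2\big)^{1/2}<3.\tag{B.1}$$
The hypothesis $\log(d)\log^2(n)/n\le1/36$ says that $\delta\log n\le1/6$. So Lemma A.1 applies with $W=Y$ and with $W=1$.

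## C Proofs for Initialization Step

*Proof of Proposition 3.2.* Apply Lemma A.1 on $S_1$ with $W=Y$ and the $d^2$ pairs of coordinate vectors. By Lemma 3.1, with probability at least $1-2/d-1/n$,
$$\|\hat\Sigma-c_0\beta^*\beta^{*\top}\|_{\max}\le\lambda.$$
The matrix $\beta^*\beta^{*\top}$ is feasible in (3.1), and $\|\beta^*\beta^{*\top}\|_1=\|\beta^*\|_1^2\le s$. On the above event, therefore,
$$c_0\,\beta^{*\top}\hat A\beta^*\ \ge\ \operatorname{tr}(\hat\Sigma\hat A)-\lambda\|\hat A\|_1\ \ge\ \beta^{*\top}\hat\Sigma\beta^*-s\lambda\ \ge\ c_0-2s\lambda.$$
The eigenvalues of $\hat A$ are nonnegative and sum to one, so the largest is at most $1$ and all others are at most $1/2$. Thus $2\hat A\preceq I_d+\hat v\hat v^\top$, and
$$(\hat v^\top\beta^*)^2\ge2\beta^{*\top}\hat A\beta^*-1\ge1-4s\lambda/c_0.\qquad\square$$

## D Proofs for Second Step

*Proof of Theorem 3.3.* The hypothesis $s\delta<R$ reads $s\lambda<c_0/200$. Condition on a first half-sample for which the conclusion of Proposition 3.2 holds. Then $\hat v$ is a fixed unit vector with $|\hat v^\top\beta^*|\ge1/2$, and the law of the second half is unchanged. All sums below run over $S_2$. Put
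$$b^*=c_0(\hat v^\top\beta^*)\beta^*,\qquad M=\frac1n\sum_iH_i,\qquad N=\frac1n\sum_iY_iH_i-c_0\beta^*\beta^{*\top}.$$
By (B.1), $c_0/2\le\|b^*\|_2<3$.

*The good event.* Apply Lemma A.1 with $W=Y$ to the $d$ pairs $(e_j,\hat v)$. Apply it with $W=1$ to the $d^2+2d$ pairs $(e_j,e_l)$, $(e_j,\hat v)$ and $(e_j,\beta^*)$. Also, Chebyshev's inequality and (B.1) give $\mathbb P(|\bar Y|>2)\le4/n$. Hence
$$\max\big\{\|N\hat v\|_\infty,\ \|M\|_{\max},\ \|M\hat v\|_\infty,\ \|M\beta^*\|_\infty\big\}\le\lambda,\qquad|\bar Y|\le2,\tag{D.1}$$
except with conditional probability at most $2(d^2+3d)/d^3+6/n\le5/d+6/n$. Together with Proposition 3.2, the total failure probability is at most $7/d+7/n$. The rest of the proof is deterministic and assumes (D.1).

*The noise term.* The weights $Y_i-\bar Y$ sum to zero, so
$$\frac1n\sum_i(Y_i-\bar Y)X_iX_i^\top=\frac1n\sum_i(Y_i-\bar Y)H_i=c_0\beta^*\beta^{*\top}+N-\bar YM.$$
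The Gram matrix $n^{-1}\sum_iX_iX_i^\top$ equals $I_d+M$. It follows that
$$g:=\frac1n\sum_iX_i\big((Y_i-\bar Y)X_i^\top\hat v-X_i^\top b^*\big)=N\hat v-\bar YM\hat v-Mb^*,$$
and (D.1) gives $\|g\|_\infty\le\lambda+2\lambda+3\lambda=\nu/2$.

*The Lasso error.* Let $h=\hat b-b^*$, and let $T$ be the support of $\beta^*$. Comparing the objective (3.2) at $\hat b$ and at $b^*$ yields
$$\tfrac12h^\top(I_d+M)h\le g^\top h+\nu\big(\|b^*\|_1-\|b^*+h\|_1\big)\le\tfrac\nu2\|h\|_1+\nu\big(2\|h_T\|_1-\|h\|_1\big).$$
Since $\|h_T\|_1\le\sqrt s\,\|h\|_2$, this gives
$$h^\top(I_d+M)h+\nu\|h\|_1\le4\nu\sqrt s\,\|h\|_2.$$
Both terms on the left are nonnegative, so each is at most the right side. Using $\|M\|_{\max}\le\lambda$, we obtain
$$\|h\|_2^2\le h^\top(I_d+M)h+\lambda\|h\|_1^2\le4\nu\sqrt s\,\|h\|_2+16s\lambda\|h\|_2^2.$$
Because $s\lambda<c_0/200$ and $c_0<3$, we have $16s\lambda<1/2$. Therefore
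$$\|h\|_2\le8\nu\sqrt s=96\lambda\sqrt s<c_0/2\le\|b^*\|_2.$$
In particular $\hat b\ne0$. Finally, $b^*/\|b^*\|_2=\pm\beta^*$, and the triangle inequality gives
$$\Big\|\hat\beta-\frac{b^*}{\|b^*\|_2}\Big\|_2\le\frac{\big|\|b^*\|_2-\|\hat b\|_2\big|+\|h\|_2}{\|b^*\|_2}\le\frac{2\|h\|_2}{\|b^*\|_2}\le\frac{384\lambda\sqrt s}{c_0}\le L\sqrt s\,\delta.$$
This is (3.3). $\square$
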